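# Learning Nearly Sparsest Haar Representations on Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar wavelets and Haar scattering transforms are adapted to an unknown graph by learning a tree of vertex groups from unlabeled signals. We study how close a polynomial algorithm can come to the sparsest representation. For every training set, a randomized pair matching finds a Haar basis whose expected $\ell^1$ cost is at most $20$ times the minimum over all trees. Constant factors are also obtained for every $\ell^p$ cost with $0<p<2$, and for bases with learned rotations. For Gaussian signals on $d$ vertices, the order of $\log d$ examples is necessary and sufficient. In contrast, the minimum $\ell^1$ norm of a deep Haar scattering cannot be approximated within a factor $d^{1/200}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Exact layerwise optimization can lose this factor.

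## 1 Introduction

Wavelet representations are sparse when they regroup vertices which carry similar values. If no graph is given, these groups must be learned. Many algorithms build them by hierarchical clustering [3, 4, 5, 6]. Chen, Cheng and Mallat [1] compute them with a succession of optimal pairings, each of which minimizes the $\ell^1$ norm of the next layer of a Haar scattering network. This gives an unsupervised deep learning algorithm of polynomial complexity. It leaves open whether the result is nearly as sparse as it could be.

The difficulty is the number of trees. Best basis algorithms [7] optimize a sparsity cost exactly, but over a fixed hierarchy of subspaces. General dictionary learning is NP-hard [8]. Pair matching is known to recover connected groups under statistical assumptions, from a nearly linear number of examples [2]. We know of no earlier constant factor guarantee for learning a wavelet tree from arbitrary data.

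Section 2 defines sparsity costs for wavelet and scattering coefficients. Section 3 proves that the wavelet problem can be solved within a constant factor, with no assumption on the signals. The same holds for the larger library of treelet bases [4], and a logarithmic number of examples is enough to generalize.

The matching procedure is that of Goel and Estrin [9], who followed Meyerson, Munagala and Plotkin [10] to design communication networks with concave costs. Such costs go back to Gilbert [11], and constant factor algorithms for them are due to Guha, Meyerson and Munagala [12]. The new step is to prove that wavelet sparsity is equivalent to such a cost. We then extend the comparison to general penalties and to rotations.

Section 4 turns to the scattering cost optimized in [1], and shows that the best efficient approximation ratio is a power of $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Fluctuations which the first layers fail to cancel are amplified exponentially by the following ones.

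## 2 Sparse Haar Representations on a Graph

### 2.1 Haar Bases and Scattering Networks

Signals are defined on a set $V$ of $d=2^J$ vertices. A *partition tree* $T$ is a binary tree of any shape whose leaves are these vertices. A node is identified with the set of its leaves. A node $U$ with children $A,B$ defines a wavelet
$$\psi_U=\sqrt{\frac{|A||B|}{|U|}}\Big(\frac{1_A}{|A|}-\frac{1_B}{|B|}\Big).$$
Together with $d^{-1/2}1_V$, these wavelets form an orthonormal basis.

A *multiresolution* is a complete partition tree. Its nodes of level $j$ have size $2^j$ and are called blocks. Its Haar scattering transform [1] starts from $S_0x(\{v\},0)=x(v)$. For a block $U=A\cup B$ of level $j+1$ and $0\le q<2^j$,
$$S_{j+1}x(U,2q)=S_jx(A,q)+S_jx(B,q),\qquad S_{j+1}x(U,2q+1)=|S_jx(A,q)-S_jx(B,q)|.$$
We call $q$ a channel. Its order is the number of ones in its binary expansion.

### 2.2 Sparsity Costs

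A *penalty of index* $\eta\in[0,1]$ is a function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$, such that $\rho(t)/t^{\eta}$ is nondecreasing and $\rho(t)/t^{2-\eta}$ is nonincreasing. The penalty $t^p$ has index $\min(p,2-p)$. The counting penalty $1_{t>0}$ and the thresholding risk $\min(t^2,\lambda^2)$ have index $0$.

The wavelet cost of a training set $x_1,\dots,x_N$ is
$$C_\rho(T)=\frac1N\sum_i\sum_U\rho\big(|\langle x_i,\psi_U\rangle|\big).$$
We write $C_1$ when $\rho(t)=t$. Two trees can have costs $C_1$ which differ by a factor of order $\sqrt d$, already for the indicator of half of the vertices.

The scattering cost of a multiresolution is
$$L(T)=\frac1{Nd}\sum_i\|S_Jx_i\|_1 .$$
Since $|a+b|+|a-b|=2\max(|a|,|b|)$, the norm $\|S_jx\|_1$ is nondecreasing in $j$. This identity and $\|S_Jx\|_2=\sqrt d\,\|x\|_2$ give
$$\|x\|_\infty\le d^{-1}\|S_Jx\|_1\le\|x\|_2 .\tag{1}$$
Every multiresolution is therefore within a factor $\sqrt d$ of the minimum of $L$.

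The letters $c,C$ without arguments denote positive absolute constants, which may change from line to line.

## 3 Learning

### 3.1 Pair Matching with Random Representatives

Each block is represented by one of its vertices. At level $0$, each vertex represents itself. For $j=0,\dots,J-1$:

1. Compute a perfect matching $M_j$ of the representatives which minimizes
$$W_j=\frac1N\sum_i\sum_{(a,b)\in M_j}\rho\big(2^{j/2}|x_i(a)-x_i(b)|\big).$$
2. Merge each matched pair of blocks, and choose one of the two representatives with a fair coin.

With a cubic implementation of Edmonds' algorithm [13], this takes $O(d^3+Nd^2)$ operations.

**Theorem 3.1.** *For any training set and any penalty of index $\eta$, the learned multiresolution $T$ satisfies*
$$\mathbb E\,C_\rho(T)\le128\,\min\big(7/\eta,\;J+1\big)^4\,\min_{T^*}C_\rho(T^*),$$
*where the minimum is over all partition trees. For the $\ell^1$ cost,*
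$$\mathbb E\,C_1(T)\le20\,\min_{T^*}C_1(T^*).$$

The proof is in Appendix A. Differences between matched representatives control the wavelet coefficients of $T$. They are in turn controlled by the coefficients of any other tree, because its small nodes rarely contain a representative.

Consider square images whose pixels have all been scrambled by the same unknown permutation. Let $\|x\|_{TV}$ be the total variation on the original grid, and let $T^*$ pair blocks of this grid horizontally and vertically in turn. The two halves of a block of level $j$ differ by a shift of at most $2^{j/2}$ pixels, so each level contributes at most $\|x\|_{TV}$ to the $\ell^1$ cost. Theorem 3.1 gives
$$\mathbb E\,C_1(T)\le20\,J\,\frac1N\sum_i\|x_i\|_{TV}.$$
Keeping the mean and the $k$ largest coefficients of each image thus leaves an average Euclidean error $O(k^{-1/2}\log d)$, relative to the average total variation. No geometric information is used.

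The theorem also applies to iterated wavelet transforms. The normalized coefficients $2^{-j/2}S_jx(U,q)$ with $q$ odd and of order $1$ are the moduli of the wavelet coefficients. An odd channel of order $r$ at level $j$ produces one odd channel of order $r+1$ at each later level, whose unnormalized sum is no larger. Each order thus multiplies the sum of the normalized coefficients by at most $1+\sqrt2$. Their total up to order $m$ is minimized by $T$ within an expected factor $20\cdot3^m$, whatever the depth.

### 3.2 Learning Rotations

Treelets [4] replace sums and differences by adapted plane rotations. Given a partition tree and angles $\theta_U$, set $\phi_{\{v\}}=1_{\{v\}}$ and
$$\phi_U=\cos\theta_U\,\phi_A+\sin\theta_U\,\phi_B,\qquad\psi_U=-\sin\theta_U\,\phi_A+\cos\theta_U\,\phi_B .$$
We call $\Psi=\{\psi_U\}_U\cup\{\phi_V\}$ a *rotation basis*. Its cost is $C_1(\Psi)=N^{-1}\sum_i\sum_{\psi\in\Psi}|\langle x_i,\psi\rangle|$.

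**Theorem 3.2.** *A randomized algorithm, using polynomially many arithmetic operations, computes for any training set a rotation basis $\Psi$ such that*
$$\mathbb E\,C_1(\Psi)\le C\,\min_{\Psi^*}C_1(\Psi^*).$$
*The minimum is over all trees and all angles.*

Appendix B gives the algorithm and the proof. The angles are determined by the average amplitude at each vertex, and vertices of larger amplitude enter the matching at a later level.

### 3.3 Number of Training Examples

Suppose that the examples are independent copies of a square integrable random signal $X$. The population cost is $\overline C_\rho(T)=\mathbb E_X\sum_U\rho(|\langle X,\psi_U\rangle|)$. Let $\sigma_{ab}^2=\mathbb E|X(a)-X(b)|^2$. We use a small ball condition, as in [14]:
$$\mathbb P\big(|X(a)-X(b)|\ge\kappa\,\sigma_{ab}\big)\ge\kappa\quad\text{for all }a,b.\tag{2}$$
By the Paley–Zygmund inequality, it holds with $\kappa=1/4$ for every Gaussian signal, whatever its mean and covariance.

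**Theorem 3.3.** *If (2) holds and $N\ge8\kappa^{-1}\log(10d^2)$, then with probability at least $4/5$ the multiresolution of Section 3.1 satisfies*
$$\overline C_\rho(T)\le C\kappa^{-3}\min\big(7/\eta,\;J+1\big)^4\,\min_{T^*}\overline C_\rho(T^*).$$
*Conversely, fix $\alpha\ge1$. Suppose that an algorithm outputs, for every centered Gaussian signal and with probability at least $1/2$, a multiresolution which minimizes $\overline C_1$ within a factor $\alpha$. For $d$ large enough, it needs $N\ge c\log d/\log(2\alpha)$ examples.*

This theorem is proved in Appendix C.

## 4 Complexity of Deep Sparse Scattering

The algorithm of [1] chooses each pairing to minimize $\sum_i\|S_{j+1}x_i\|_1$, given the previous ones. Although each step is exact, the final layer can be far from optimal.

**Theorem 4.1.** *For all large $d=2^J$, there are $d^3$ binary signals such that $\min_TL(T)=1$, whereas layerwise minimization gives $L(T)>d^{1/200}$ however ties are broken.*

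The next theorem shows that this loss is not specific to the greedy strategy.

**Theorem 4.2.** *For training sets of nonzero binary signals, it is NP-hard under randomized reductions to distinguish $\min_TL(T)=1$ from $\min_TL(T)>d^{1/200}$.*

Both theorems rely on the following amplification property. Let $Q(X)=\max_a\mathbb P(X=a)$ and $\gamma=\log_2(3/\sqrt8)$, so that $\gamma>1/12$.

**Proposition 4.1.** *Let $X$ have $2^h$ independent, finitely supported integer coordinates, and let $\theta=2^{-h}\sum_v(1-Q(X(v)))$. For any multiresolution,*
$$2^{-h}\,\mathbb E\|S_hX\|_1\ge c\,\theta^3\,2^{\gamma h}.$$

Appendix D proves this proposition with a rearrangement inequality. The idea is that an independent sum widens a distribution by $\sqrt2$, while an absolute value narrows it by at most $2$. The average gain over the two output channels is $3/\sqrt8>1$.

Appendix E derives the two theorems. It builds signals from many independent copies of a small pattern, whose fluctuations can be cancelled only by a pairing which solves a satisfiability problem.

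## 5 Conclusion

A nearly sparsest Haar basis can be learned in polynomial time without knowing the graph, and from a logarithmic number of examples under a small ball condition. The tree and the rotations of a treelet basis can also be optimized together within a constant factor. For the last layer of a deep scattering network, a polynomial loss is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The constants are not optimized, and the best approximation exponent for $L$ is only located between $1/200$ and $1/2$. The results concern sparsity and give no bound on classification errors.

# Appendix

## A Proof of Theorem 3.1

For $\lambda>0$, $t,t_k\ge0$ and positive weights with $\sum_k\theta_k\le1$, a penalty satisfies
$$\rho(\lambda t)\le\max(\lambda^\eta,\lambda^{2-\eta})\rho(t),\qquad\rho\Big(\big(\textstyle\sum_kt_k^2\big)^{1/2}\Big)\le\sum_k\rho(t_k),\tag{A.1}$$
$$\rho\big(\textstyle\sum_kt_k\big)\le\sum_k\theta_k^{-1}\rho(t_k).\tag{A.2}$$
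The second inequality holds because $\rho(t)/t^2$ is nonincreasing. The third follows from the first two and $(\sum t_k)^2\le\sum t_k^2/\theta_k$.

Set $K=\sum_{k=0}^J2^{-k\eta/4}\le\min(7/\eta,J+1)$. Let $W_j(x)=\sum_{(a,b)\in M_j}\rho(2^{j/2}|x(a)-x(b)|)$, so that $W_j$ is the training average of $W_j(x_i)$. The theorem follows from the next two lemmas, since $\sqrt2\,(3+2\sqrt2)(1+\sqrt2)<20$.

**Lemma A.1.** *For every outcome of the algorithm and every $x\in\mathbb R^d$,*
$$\sum_{U\in T}\rho(|\langle x,\psi_U\rangle|)\le4K^2\sum_jW_j(x).$$
*If $\rho(t)=t$, the factor $4K^2$ can be replaced by $1+\sqrt2$.*

*Proof.* In a pair $(a,b)\in M_j$, let $b$ be the discarded representative and $B$ its block. Put $c_B=2^{j/2}|x(b)-x(a)|$. Let $r$ be the last representative. Following the successive representatives of a vertex gives the telescoping sum
$$x=x(r)1_V+\sum_j\sum_{(a,b)\in M_j}\big(x(b)-x(a)\big)1_B .\tag{A.3}$$
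The product $|\langle1_B,\psi_U\rangle|$ equals $|B|/\sqrt{|U|}$ if $B\subsetneq U$, and vanishes otherwise. Hence
$$|\langle x,\psi_U\rangle|\le\sum_{k\ge1}t_{U,k},\qquad t_{U,k}=2^{-k/2}\sum_{B\subset U,\ |B|=2^{-k}|U|}c_B ,$$
where the sum is over discarded blocks. Summing over $U$ proves the $\ell^1$ statement.

For a general penalty, fix $t=t_{U,k}>0$. There are at most $2^k$ numbers $s_B=c_B/t$, and their sum is $2^{k/2}$. If those larger than $1$ carry half of this sum, their $\eta$-th powers add up to at least $(2^{k/2-1})^\eta$. Otherwise, Hölder's inequality shows that the $(2-\eta)$-th powers of the others add up to at least $2^{-k(1-\eta)}(2^{k/2-1})^{2-\eta}$. In both cases
$$\sum_B\min(s_B^\eta,s_B^{2-\eta})\ge2^{k\eta/2}/4 .$$
By (A.1), $\rho(t_{U,k})\le4\cdot2^{-k\eta/2}\sum_B\rho(c_B)$. Apply (A.2) with $\theta_k=2^{-k\eta/4}/K$ and sum over $U$. Each $B$ appears at most once for each $k$, so the total is at most $4K^2\sum_B\rho(c_B)$. ∎

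**Lemma A.2.** *For every partition tree $T^*$, we have $\mathbb E\sum_jW_j\le32K^2C_\rho(T^*)$. If $\rho(t)=t$, the factor $32K^2$ can be replaced by $\sqrt2\,(3+2\sqrt2)$.*

*Proof.* Any set of leaves of a rooted tree can be paired along edge-disjoint paths, with at most one leaf left over. It suffices to move upwards and pair unmatched leaves when they meet. An edge is used only if the set has an element below it.

Apply this in $T^*$ to the representatives of level $j$. The weight of the resulting matching bounds $W_j$. Each vertex is a representative with probability $2^{-j}$. The edge from a node $A$ to its parent $A'$ is thus used with probability at most $\min(1,|A|2^{-j})$.

Fix a training signal $x$. Let $m_A$ be its mean on $A$, and let $c_A=|\langle x,\psi_{A'}\rangle|$. Then
$$|m_A-m_{A'}|=\big(|A|^{-1}-|A'|^{-1}\big)^{1/2}c_A .\tag{A.4}$$
The difference between two matched values is at most the sum of these increments along their path.

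If $\rho(t)=t$, we use the geometric series
$$\sum_{j\in\mathbb Z}2^{j/2}\min(1,\mu2^{-j})\le(3+2\sqrt2)\sqrt\mu .\tag{A.5}$$
The expected total weight for $x$ is at most $(3+2\sqrt2)\sum_A\sqrt{|A|}\,|m_A-m_{A'}|$. By (A.4), two siblings contribute at most $\sqrt2\,c_A$ to this last sum, which proves the $\ell^1$ statement.

In general, split each path into its two ascending branches, and group the edges of a branch according to $i=\lfloor\log_2|A|\rfloor$. The terms $|A|^{-1}-|A'|^{-1}$ of a group telescope to at most $2^{-i}$. Cauchy–Schwarz and (A.1) give, for each group,
$$\rho\Big(2^{j/2}\sum_A|m_A-m_{A'}|\Big)\le\max\big(2^{(j-i)\eta/2},\,2^{(j-i)(1-\eta/2)}\big)\sum_A\rho(c_A).$$
The maximum, multiplied by the probability that the edge above $A$ is used, is at most $2\cdot2^{-|i-j|\eta/2}$. Combine the groups by (A.2) with weights $2^{-|i-j|\eta/4}/(4K)$. The expected weight at level $j$ is then at most
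$$8K\sum_A2^{-|\lfloor\log_2|A|\rfloor-j|\eta/4}\rho(c_A).$$
Its sum over $j$ is at most $16K^2\sum_A\rho(c_A)$, where each wavelet coefficient occurs twice. Averaging over the training set finishes the proof. ∎

## B Proof of Theorem 3.2

Let $p_v=(x_i(v))_i\in\mathbb R^N$, with the norm $\|p\|=N^{-1}\sum_i|p_i|$. Write $P\psi=\sum_v\psi(v)p_v$, so that $C_1(\Psi)=\sum_{\psi\in\Psi}\|P\psi\|$.

**Algorithm.** A vertex with $p_v=0$ keeps its Dirac vector, at no cost. For the other vertices, set $w_v=\|p_v\|$ and $z_v=p_v/w_v$. The singleton $\{v\}$ is a block of level $j_v=\lceil\log_2w_v^2\rceil$.

Process the nonempty levels in increasing order. At level $j$, match the representatives, leaving one out if their number is odd, so as to minimize
$$W_j=\sum_{(a,b)}\min\big(\|z_a-z_b\|,\|z_a+z_b\|\big).$$
The unmatched block is retired. In each pair, change the signs of $w$ and $z$ on one block if necessary, so that the minimum is $\|z_a-z_b\|$. Merge the pair into a block of level $j+1$, and keep one representative at random. There are at most $2d$ nonempty levels.

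A block $A$ of level $j$ has mass $\mu_A=\sum_{v\in A}w_v^2\in(2^{j-1},2^j]$. Choose the angles so that $\phi_A=w1_A/\sqrt{\mu_A}$, up to sign. Join the retired blocks and the zero vertices with angles equal to zero.

**Cost of the output.** Let $B$ be a block of level $j$. The vector $w1_B$ has at most one nonzero coefficient for each block $A\supseteq B$. It is on the wavelet of the parent of $A$, or on $\phi_A$ if $A$ is retired. Its modulus is at most $\mu_B/\sqrt{\mu_A}$. The coefficients of $w1_B$ thus have $\ell^1$ norm at most $5\cdot2^{j/2}$.

Apply (A.3) to $z$ on each retired block, and multiply by $w$. At most one block is retired at each level, and $\|z_v\|=1$. Therefore
$$C_1(\Psi)\le5\sum_j2^{j/2}W_j+C\Big(\sum_v\|p_v\|^2\Big)^{1/2}.\tag{B.1}$$
For any orthonormal basis $\Psi^*$ we have $\|p_v\|\le\sum_{\psi\in\Psi^*}|\psi(v)|\,\|P\psi\|$. Minkowski's inequality bounds the last square root by $C_1(\Psi^*)$.

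**Comparison with a rotation basis.** Let $\Psi^*$ be a rotation basis, with top vector $\omega=\phi_V$. By continuity in the angles, we may suppose that no $\omega_v$ vanishes. Put $\zeta_v=p_v/\omega_v$. For a node $A$ of its tree, put
$$\nu_A=\sum_{v\in A}\omega_v^2,\qquad m_A=\nu_A^{-1}\sum_{v\in A}\omega_v^2\,\zeta_v .$$
Then $P\psi_U=\pm\sqrt{\nu_A\nu_B/\nu_U}\,(m_A-m_B)$ and $P\phi_V=m_V$. Let $e_A$ be the segment from $m_A$ to the point of its parent, and $e_V$ the segment from $m_V$ to $0$. As in Lemma A.2,
$$\sum_A\sqrt{\nu_A}\;\mathrm{length}(e_A)\le\sqrt2\,C_1(\Psi^*).\tag{B.2}$$

We now transfer this tree to the points $\pm z_v$. Let $\chi$ be the piecewise linear function equal to $1$ on $[1,2]$, to $0$ outside $[1/2,4]$, and affine in between. For $k\in\mathbb Z$ define
$$f_k(\zeta)=\chi(2^{-k}\|\zeta\|)\,\zeta/\|\zeta\|,\qquad f_k(0)=0 .$$
This map multiplies lengths by at most $6\cdot2^{-k}$ in the shell $2^{k-1}<\|\zeta\|<2^{k+2}$, and it vanishes outside. Each point belongs to at most three shells.

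For each $k$, take a copy of the tree whose edges have lengths $\ell_{A,k}=\mathrm{length}(f_k(e_A))$. Glue these copies at the endpoint $0$ of $e_V$. Place each vertex $v$ with $p_v\ne0$ at its leaf in the copy where $2^k\le\|\zeta_v\|<2^{k+1}$. There $f_k(\zeta_v)=\pm z_v$, so path lengths dominate the matching weights.

Let $\mu_{A,k}$ be the sum of $w_v^2$ over the vertices placed below the edge $(A,k)$. Since $w_v^2=\omega_v^2\|\zeta_v\|^2$, we have $\mu_{A,k}\le4^{k+1}\nu_A$. By (B.2),
$$\sum_{A,k}\ell_{A,k}\sqrt{\mu_{A,k}}\le36\sqrt2\;C_1(\Psi^*).$$
A vertex $v$ is a representative at level $j$ with probability at most $2^{j_v-j}\le2w_v^22^{-j}$. The edge-disjoint pairing of Lemma A.2 gives
$$\mathbb EW_j\le\sum_{A,k}\ell_{A,k}\min(1,2\mu_{A,k}2^{-j}).$$
With (A.5) and (B.1), this proves the theorem. ∎

## C Proof of Theorem 3.3

**Upper bound.** By Chernoff's inequality, with probability at least $1-d^2e^{-\kappa N/8}\ge0.9$, every pair $a,b$ has at least $\kappa N/2$ examples with $|x_i(a)-x_i(b)|\ge\kappa\sigma_{ab}$. On this event, (A.1) gives for all $t>0$
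$$\mathbb E_X\,\rho(t|X(a)-X(b)|)\le2\rho(t\sigma_{ab})\le\frac{4}{\kappa^3N}\sum_i\rho(t|x_i(a)-x_i(b)|).$$
Lemma A.1, applied to an independent copy of $X$, yields $\overline C_\rho(T)\le16\kappa^{-3}K^2\sum_jW_j$.

Let $T^*$ minimize the population cost. Averaging Lemma A.2 over the examples gives $\mathbb E\sum_jW_j\le32K^2\,\overline C_\rho(T^*)$. By Markov's inequality, $\sum_jW_j$ is at most ten times this bound with probability at least $0.9$. This proves the first statement.

**Lower bound.** Let $s$ be the least power of two with $s\ge(18\alpha)^2$. Draw a uniform partition $\Pi$ of $V$ into groups of size $s$. Given $\Pi$, let
$$X(v)=Z_{\Pi(v)}+s^{-1/2}\xi_v ,$$
where all $Z$ and $\xi$ are independent standard Gaussians.

If the groups are blocks of a multiresolution, wavelet coefficients inside the groups have variance $1/s$. There are fewer than $d/s$ others, of variance $s+1/s$. The optimal cost is thus at most $3d/\sqrt s\le d/(6\alpha)$.

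A first level pair joining two different groups costs at least $\sqrt{2/\pi}$. A successful algorithm must therefore place at least $d/4$ of its pairs inside groups. For a pairing independent of $\Pi$, this has probability at most $2^{d/2}(2s/d)^{d/4}=(8s/d)^{d/4}$. Fano's inequality and the capacity of the Gaussian channel bound the mutual information on both sides:
$$\frac d8\log\frac d{8s}-\log2\;\le\;I(\Pi;x_1,\dots,x_N)\;\le\;\frac{Nd}2\log(1+s).$$
The second statement follows. ∎

## D Proof of Proposition 4.1

For a finitely supported integer variable $X$, let $X^+$ be obtained by moving its atoms, in order of decreasing probability, to $0,1,-1,2,-2,\dots$ Put $R(X)=|X^+|$. Then
$$\mathbb P(R(X)\le k)=\max_{|A|=2k+1}\mathbb P(X\in A),$$
so that $\mathbb E|X|\ge\mathbb ER(X)$. Let $\widetilde X$ be $R(X)$ multiplied by an independent fair sign. We write $\succeq$ for stochastic domination and $\tau(t)=\mathrm{sign}(t)(|t|-1)_+$.

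We use two classical results on independent integer variables.

- Gabriel's rearrangement inequality [15, Theorem 374], applied to two probability sequences and an indicator, gives $\mathbb P(X+Y\in A)\le\mathbb P(|X^+-Y^+|\le k)$ whenever $|A|=2k+1$.
- The Kolmogorov–Rogozin inequality [16] gives $Q(\sum_vX_v)\le C\big(\sum_v(1-Q(X_v))\big)^{-1/2}$.

**Lemma D.1.** *If $X$ and $Y$ are independent, then*
$$R(X+Y)\succeq|\tau(\widetilde X+\widetilde Y)|,\qquad R(|X-Y|)\succeq\big|\tau\big(\tfrac12(\widetilde X+\widetilde Y)\big)\big|.$$

*Proof.* Gabriel's inequality gives $R(X\pm Y)\succeq|X^+-Y^+|$. The ordering of the atoms implies $1-X^+\succeq X^+\succeq-X^+$. Since $\widetilde X$ is an equal mixture of $X^+$ and $-X^+$, we get $\widetilde X+1\succeq X^+\succeq\widetilde X$. The quantile coupling thus has $0\le X^+-\widetilde X\le1$. Doing the same independently for $Y$, and using the symmetry of $\widetilde Y$, gives
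$$R(X\pm Y)\succeq(|\widetilde X+\widetilde Y|-1)_+ .$$
A set of $2k+1$ values has fewer than $4k+3$ preimages under the absolute value. Hence $R(|Z|)\succeq(R(Z)-1)/2$, which gives the second inequality. ∎

**Lemma D.2.** *Let $\Lambda=3/\sqrt8$, and let $Y$ have $2^h$ independent, finitely supported integer coordinates. Let $G_v$ be independent symmetric variables with $R(Y(v))\succeq|G_v|$. Then*
$$2^{-h}\,\mathbb E\|S_hY\|_1\ge\Lambda^h\Big(2^{-h/2}\,\mathbb E\Big|\sum_vG_v\Big|-17\Big).$$

*Proof.* Propagate the $G_v$ through the tree with the rule $G=\tau(\lambda(G'+G''))$, where $\lambda=1$ in a sum channel and $\lambda=1/2$ in a difference channel. All these variables are symmetric.

Each scattering coefficient $Z$ and its counterpart $G$ satisfy $\mathbb E\varphi(\widetilde Z)\ge\mathbb E\varphi(G)$ for every even convex $\varphi$. This follows by induction from Lemma D.1. Indeed $t\mapsto\varphi(\tau(\lambda t))$ is even and convex, and remains so after averaging over a symmetric shift, so the two children can be replaced one at a time. In particular $\mathbb E|Z|\ge\mathbb E|G|$.

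Let $\overline G$ be computed by the same rule without $\tau$. The errors $G-\overline G$ of two siblings are independent and symmetric. If their $L^2$ norms are at most $e$, the error of the parent has norm at most $\lambda\sqrt2\,e+1$. The averages $e_j$ of these bounds over the channels satisfy $e_0=0$ and $e_{j+1}=\Lambda e_j+1$. Hence $e_h\le17\Lambda^h$.

At the root, $\overline G$ is $\sum_vG_v$ multiplied by a product of factors $\lambda$. The average of this product over the channels is $(3/4)^h=\Lambda^h2^{-h/2}$. The triangle inequality concludes. ∎

*Proof of Proposition 4.1.* Suppose $\theta>0$. Let $a=\lceil72/\sqrt\theta\rceil$, and let $h_0$ be the least integer with $2^{h_0}\ge C_0\theta^{-2}$, for a large absolute constant $C_0$. If $h<h_0$, the result follows from
$$2^{-h}\mathbb E\|S_hX\|_1\ge2^{-h}\mathbb E\|X\|_1\ge\theta .$$

Otherwise, let $Y$ be the vector of the sums of $X$ over the $n=2^{h-h_0}$ blocks of level $h_0$. The average of $1-Q(X(v))$ is at least $\theta/2$ on $n_1\ge\theta n/2$ of these blocks. On each of them, the Kolmogorov–Rogozin inequality gives $Q(Y(U))\le1/(4a)$, and hence $\mathbb P(R(Y(U))\ge a)\ge1/2$.

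On these $n_1$ blocks, let $G_U$ take the values $-a,0,a$ with probabilities $1/4,1/2,1/4$. Set $G_U=0$ on the other blocks. Then $\sum_UG_U$ has the law of $a/2$ times a sum of $2n_1$ fair signs. Khintchine's inequality gives
$$n^{-1/2}\,\mathbb E\Big|\sum_UG_U\Big|\ge\frac a2\sqrt{n_1/n}\ge18 .$$
The coefficients of $S_{h-h_0}Y$ are among those of $S_hX$. Lemma D.2 thus yields
$$2^{-h}\mathbb E\|S_hX\|_1\ge2^{-h_0}\Lambda^{h-h_0}\ge c\,\theta^3\Lambda^h.\qquad∎$$

## E Proofs of Theorems 4.1 and 4.2

Divide $V$ into $d/n$ *cells*, each a copy of the same set of size $n\ge2$, where $n$ is a power of two. A *mode* is a list of binary patterns on this set, all having the same number of ones. We consider $r$ modes. One of them is the *spike mode*, made of the $n$ patterns with a single one. Every other mode has two patterns.

A random signal $X$ is obtained by drawing one mode uniformly, and then drawing a uniform pattern of this mode independently in each cell. A perfect matching of a cell is *consistent* if, in every mode, the number of its pairs carrying two ones does not depend on the pattern.

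**Lemma E.1.** *Let $J\ge14$. Suppose that the first pairing of $T$ does not restrict to a consistent perfect matching of any cell. Then*
$$d^{-1}\mathbb E\|S_JX\|_1\ge c\,r^{-4}n^{-9}d^{1/168}.$$

*Proof.* Let $j=\lfloor J/14\rfloor$. A cell is *split* if it is not contained in a block of level $j$. Let $\beta$ be the fraction of split cells.

*Case $\beta\ge1/(4n)$.* In each split cell, mark two vertices lying in different blocks of level $j$. Work in the spike mode. Reveal the position of each spike, except that when it is on a marked vertex, reveal only this fact. Within any block of level $j$, the coordinates are now independent, and each is a constant or a fair bit.

The parameter $\theta$ of Proposition 4.1, averaged over the blocks and the revealed data, is $2\beta/n^2\ge1/(2n^3)$. The spike mode has probability $1/r$. Proposition 4.1 and Jensen's inequality give
$$d^{-1}\mathbb E\|S_JX\|_1\ge d^{-1}\mathbb E\|S_jX\|_1\ge c\,r^{-1}n^{-9}\,2^{\gamma j}.$$
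This is enough because $\gamma j\ge J/168-1$.

*Case $\beta<1/(4n)$.* Discard the split cells and the cells joined to them by a first level pair. At least half of the cells remain. Fix a mode and condition on the patterns of the split cells. The blocks of level $j$ are then independent.

For such a block $U$, let $F_U$ be the number of its first level pairs which carry two ones. Since $X$ is binary,
$$D_U:=S_jX(U,2^{j-1})=\sum_{v\in U}X(v)-2F_U ,$$
and the sum is fixed by the conditioning. We show that each remaining cell $A\subset U$ has a mode in which $1-Q(D_U)\ge n^{-2}$, for every value of the conditioning.

If all vertices of $A$ are paired inside $A$, this matching is not consistent. The spike mode cannot witness this, so a mode with two patterns does. In this mode $Q(D_U)\le1/2$.

Otherwise, some $a\in A$ is paired with a vertex $b$ of another cell $B$. This cell is not split, so $B\subset U$. Use the spike mode and fix all the other cells. Choose $a'\in A\setminus\{a\}$ and $b'\in B\setminus\{b\}$. As a function of the two spike positions, $F_U$ satisfies
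$$F_U(a,b)+F_U(a',b')-F_U(a,b')-F_U(a',b)\ge1,$$
because $(a,b)$ is a pair while $(a,b')$ and $(a',b)$ are not. It is not constant on the $n^2$ equally likely positions, so $Q(D_U)\le1-n^{-2}$. Averaging over the other cells preserves this bound.

One mode works for at least $d/(2nr)$ cells. A block contains at most $2^j/n$ cells, so this mode works for at least a fraction $1/(2r)$ of the blocks. The scattering coefficients of the signal $(D_U)_U$ are among those of $S_JX$. Proposition 4.1 with $\theta\ge1/(2rn^2)$ gives
$$d^{-1}\mathbb E\|S_JX\|_1\ge c\,r^{-4}n^{-6}\,2^{\gamma(J-j)-j}.$$
Finally $\gamma(J-j)-j\ge13J/168-J/14=J/168$. ∎

We complete this lemma with two observations.

**Sampling.** Take $N=d^3$ independent copies of $X$ as the training set. By (1), each has a cost in $[0,\sqrt d]$. There are at most $d^d$ multiresolutions. By Hoeffding's inequality, with probability at least $1-d^de^{-2d^2}$ all of them satisfy
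$$L(T)\ge d^{-1}\mathbb E\|S_JX\|_1-1 .\tag{E.1}$$

**Exact cancellation.** A block containing a single one has the scattering vector $(1,\dots,1)$. Merging two such blocks gives $(2,0,\dots,2,0)$, and merging with a zero block duplicates each coefficient. The scattering vector of a pattern with two ones thus depends only on the level where they meet. With one or two ones, its $\ell^1$ norm is the size of the block.

Suppose that all cells are blocks, and that in each training signal they all have the same such vector. Later differences then vanish, so $L(T)=1$. By (1), this is the minimum.

*Proof of Theorem 4.1.* Take $n=2$ and only the spike mode. Pairing within the cells gives $L=1$.

The first layer of the greedy algorithm minimizes the sum of the weights $N^{-1}\sum_i|x_i(a)-x_i(b)|$. This weight is $1$ within a cell. With probability tending to one, it lies in $[0.4,0.6]$ for all pairs joining different cells. If a matching contains a pair $(a,a')$ within a cell, take any other pair $(b,b')$. Replacing them by $(a,b)$ and $(a',b')$ lowers their weight from at least $1.4$ to at most $1.2$.

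An optimal first pairing therefore has no pair within a cell. Lemma E.1 and (E.1) give $L(T)\ge cd^{1/168}-1$, which proves the theorem. ∎

*Proof of Theorem 4.2.* We reduce from positive one-in-three satisfiability, which is NP-complete [17]. Each clause is a triple of variables, exactly one of which must be true. By repeating clauses, we may suppose that their number $n/4$ is a power of two.

A cell has four vertices $(g,0),\dots,(g,3)$ for each clause $g$. Besides the spike mode, we use the following modes.

1. The patterns $1_{\{a,b\}}$ and $1_{\{a',b\}}$, whenever $a\ne a'$ belong to one clause and $b$ belongs to another.
2. The patterns $1_{\{(g,0),(g,k)\}}$ and $1_{\{(g',0),(g',k')\}}$, whenever the $k$-th variable of $g$ is the $k'$-th variable of another clause $g'$.

There are $r\le5n^2$ modes. Choose a power of two $d$, polynomial in $n$, so large that the bound of Lemma E.1 exceeds $d^{1/200}+1$. Sample the training set as above.

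Suppose that the formula is satisfiable. Pair $(g,0)$ with the position of the true variable of $g$, and pair the two other vertices of $g$ together. Make each clause a block of level $2$, and complete the same tree in every cell. In each mode with two patterns, the two ones meet at the same level in both patterns. Exact cancellation gives $L(T)=1$.

Conversely, suppose that a cell has a consistent perfect matching. It cannot contain a pair $(a,b)$ joining two clauses, since a mode of the first kind would force it to contain $(a',b)$ as well. The partner of $(g,0)$ thus selects exactly one variable of each clause $g$. The modes of the second kind show that a variable is selected in all of its clauses or in none. This is a satisfying assignment.

If the formula is not satisfiable, Lemma E.1 therefore applies to every multiresolution. By (E.1), $\min_TL(T)>d^{1/200}$ with probability at least $1-d^de^{-2d^2}$. ∎
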